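# How Smooth Must an Idiosyncratic Volatility Factor Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalnina and Tewou (2024) estimate the quadratic covariation between two transformations of the spot covariance matrix at the rate $n^{-1/4}$, assuming that the transformations have three derivatives. We determine how far this requirement can be lowered. We work in a uniformly bounded version of their model with at least two stocks. It allows price jumps, volatility jumps, leverage, and a singular volatility of volatility matrix. The rate $n^{-1/4}$ is attainable over this class for all transformations of Hölder smoothness $\alpha>1$ if and only if $\alpha\ge 11/8$. Below this threshold, the minimax rate for the hardest transformations is $n^{-2(\alpha-1)/3}$, up to a logarithmic factor. Above it, a new estimator satisfies the central limit theorem of Kalnina and Tewou. Their own two estimators can miss the rate when $\alpha<3/2$ and $\alpha<2$, respectively. We also study the largest idiosyncratic volatility, the median of an odd number of idiosyncratic volatilities, and the largest eigenvalue. The quadratic variations of these factors have minimax rate $n^{-1/6}$, up to a logarithmic factor.

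## 1 Introduction

The idiosyncratic volatilities (IdioVols) of stocks move together, and it is common to summarize their co-movement by a factor. Herskovic, Kelly, Lustig and Van Nieuwerburgh (2016) use the cross-sectional mean. A researcher worried about outliers might prefer the median. One interested in concentration of risk might use the largest IdioVol or the largest eigenvalue of the covariance matrix. Each choice is a function of the spot covariance matrix $C_t$.

Kalnina and Tewou (2024), henceforth KT, develop inference for such factors from $n$ high-frequency returns. Their loadings, correlations and tests are built from the continuous quadratic covariation $[H(C),G(C)]^c$. They prove a central limit theorem at the rate $n^{-1/4}$ when $H$ and $G$ are three times differentiable. This covers the mean, but none of the other three factors.

This paper finds how much smoothness the problem requires. We consider a class of models that satisfy the assumptions of KT with uniform bounds and two further regularity conditions (Section 4.1). With at least two stocks, the rate $n^{-1/4}$ is attainable over this class for every $H$ and $G$ of Hölder smoothness $\alpha>1$ exactly when $\alpha\ge 11/8$. For smaller $\alpha$, we construct a transformation for which no estimator beats $n^{-2(\alpha-1)/3}$ by more than a logarithmic factor. For the maximum, the median of an odd number of IdioVols, and the largest eigenvalue, the corresponding rate is $n^{-1/6}$.

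The obstruction is strong cross-sectional dependence. Suppose two IdioVols are driven by almost the same shocks. Their difference can then stay near zero, and returns locate it only to within about $a=n^{-1/3}$. Over that distance, the average of a product of two gradients can change by $a^{2(\alpha-1)}$. This equals $n^{-1/4}$ when $\alpha=11/8$. A difference of size $a$ can also carry a diffusion coefficient of size $\sqrt a$. Not knowing which IdioVol is larger therefore costs $\sqrt a=n^{-1/6}$.

We provide estimators that attain these rates. For Hölder transformations, we split $\nabla H\nabla G^\top$ into frequency bands and estimate $C_t$ with a different window in each band. Finer bands receive longer windows, from $n^{-1/2}$ up to $n^{-1/3}$. The estimator does not use $\alpha$, and for $\alpha>11/8$ it has the limit distribution found by KT. A new estimator is needed, because the AN and LIN estimators of KT can miss the rate for $\alpha<3/2$ and $\alpha<2$, respectively.

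Our results are related to the literature on volatility of volatility. Vetter (2015) attains the rate $n^{-1/4}$ for a single variance, and Hoffmann (2002) gives a parametric lower bound of that order. Jacod and Rosenbaum (2015) prove consistency for smooth transformations. The closest minimax analysis is Liu (2026), who determines how price jumps of infinite variation slow the rate for a single variance. One of our constructions uses the same device as that paper, a mean-reverting perturbation with amplitude $\eta$ and diffusion coefficient $\sqrt\eta$. There it is hidden by jumps, whereas our lower bounds involve no jumps. We know of no earlier minimax rates for quadratic covariations of nonsmooth transformations of volatility.

Nonsmooth functionals of the form $\int f(X_t)dt$ are studied by Li, Todorov and Tauchen (2013) for latent volatility, and by Altmeyer (2017) for an observed process. Altmeyer's proofs freeze the coefficients over a horizon that depends on the frequency, following Fournier and Printems (2010). We use this idea without the nondegeneracy that it usually requires. We also use the decomposition of products due to Bony (1981). The lower bounds rely on moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

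Section 2 sets out the model and the estimands. Section 3 constructs the estimators, Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Quantities of Interest

The vector $Y_t\in\mathbb R^d$ collects the log prices of $d_S$ stocks and $d-d_S$ return factors $F$. It is observed on the grid $\{0,1/n,\dots,1\}$. The prices and their spot covariance matrix $C_t=\sigma_t\sigma_t^\top$ follow

$$dY_t=b_t\,dt+\sigma_t\,dW_t+\int\delta(t,z)\,\mu(dt,dz),\qquad dC_t=\tilde b_t\,dt+\tilde\sigma_t\,dW_t+dJ_t. \tag{1}$$

Here $W$ is a Brownian motion of fixed dimension $d^W>d$, $\mu$ is a Poisson measure with intensity $dt\otimes\Upsilon(dz)$, and $J$ is a pure jump process.

We identify symmetric matrices, under the Frobenius inner product, with $\mathbb R^m$, where $m=d(d+1)/2$. Thus $\tilde\sigma_t$ is $m\times d^W$, and $\Gamma_t=\tilde\sigma_t\tilde\sigma_t^\top$ is the volatility of volatility matrix. As in KT, it may be singular. It is singular in their Monte Carlo design, where four processes drive the six entries of $C_t$.

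The IdioVol of stock $j$ is its variance net of the factors, $C_{Zj}=C_{jj}-C_{jF}C_{FF}^{-1}C_{Fj}$. An IdioVol factor is a given function $\Pi(C_t)$. The quantity of interest is

$$Q(H,G)=[H(C),G(C)]^c_1=\int_0^1\nabla H(C_t)^\top\Gamma_t\,\nabla G(C_t)\,dt. \tag{2}$$

For example, the realized loading of the first IdioVol on $\Pi$ is $Q(\Pi,C_{Z1})/Q(\Pi,\Pi)$. We do not require loadings to be constant in time. We consider two classes of transformations.

**Definition (Hölder transformations).** For $0<p<1$, we write $H\in\mathcal C^{1+p}$ if

$$\|H\|_{\mathcal C^{1+p}}=\|H\|_\infty+\|\nabla H\|_\infty+\sup_{c\ne c'}\frac{|\nabla H(c)-\nabla H(c')|}{|c-c'|^p}<\infty .$$

**Definition (DC transformations).** A function $H$ is DC if it is the difference of two convex Lipschitz functions on $\mathbb R^m$. Then $\nabla H$ denotes the difference of any two Borel selections of their subgradients.

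The second equality in (2) holds for continuously differentiable functions (Föllmer, 1981). For DC functions, it follows by applying a result of Bouleau (1984) between the jumps of $C$. That result says that if $X$ is a continuous semimartingale with local martingale part $M$ and $H$ is convex, then $H(X)$ is a semimartingale with local martingale part $\int\nabla H(X)^\top dM$, for any Borel selection $\nabla H$.

Below, $C_t$ stays in a compact set $\mathcal M$ of positive definite matrices, so transformations may be modified away from $\mathcal M$. In particular, we regard each $C_{Zj}$ as smooth and compactly supported.

Ranked factors are DC. The sum of the $l$ largest IdioVols is a maximum of finitely many smooth, compactly supported functions. It becomes convex after adding a large multiple of $\sqrt{1+|c|^2}$. The sum of the $l$ largest eigenvalues is convex and Lipschitz. Taking differences gives every ordered IdioVol and every ordered eigenvalue.

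## 3 Estimation

### 3.1 Local Estimators

Let $\Delta_i^nY=Y_{i/n}-Y_{(i-1)/n}$. For multiples $t$ and $h$ of $1/n$, define the truncated realized covariance

$$\widehat C_{t,h}=\frac1h\sum_{t<i/n\le t+h}(\Delta^n_iY)(\Delta^n_iY)^\top 1\{|\Delta^n_iY|\le n^{-\varpi}\}.$$

Fix $\theta>0$, and set $k_n=\lceil\theta\sqrt n\rceil$ and $\tau=k_n/n$. Let $\lambda_t$ be the projection of $\widehat C_{t+\tau,\tau}-\widehat C_{t,\tau}$ onto the centered ball of radius $n^{-1/5}$. The projection controls volatility jumps. Let $V(c)$ be the covariance matrix of $ZZ^\top$ for $Z\sim N(0,c)$, extended to all $c$ as a quadratic polynomial. Our proxy for $\Gamma_t$ uses the bias corrections of Vetter (2015) and KT:

$$\widehat\Gamma_t=\frac{3}{2\tau}\Big(\lambda_t\lambda_t^\top-\frac2{k_n}V(\widehat C_{t,\tau})\Big).$$

### 3.2 Estimation for Hölder Transformations

Take a real Schwartz function $\mathcal K$ whose Fourier transform is supported in the unit ball and equals one near zero. For $j\ge0$, let $S_jH$ be the convolution of $H$ with $2^{jm}\mathcal K(2^j\cdot)$, and let $S_{-1}H=0$. Define

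$$f_j=\nabla S_jH\,(\nabla S_jG)^\top-\nabla S_{j-1}H\,(\nabla S_{j-1}G)^\top,\qquad h_j=\frac{\lceil\sqrt{2^jn}\,\rceil}{n}.$$

Then $\sum_jf_j=\nabla H\nabla G^\top$. Writing $A:B=\operatorname{tr}(A^\top B)$, the multi-window estimator is

$$\widehat Q^{MW}=\sum_{j:\,1\le 2^j\le n^{1/3}}\widehat Q_j,\qquad \widehat Q_j=\frac1n\sum_t f_j(\widehat C_{t,h_j}):\widehat\Gamma_{t+h_j}. \tag{3}$$

Sums over $t$ run over all grid points for which the summand is available.

We now explain why long windows help. In directions where $C$ barely moves, they reduce measurement error. In directions where $C$ diffuses, a long average is a poor estimate of $C_t$. However, given the information at time $t$, the average over $[t,t+h]$ has nearly the same distribution as $C_{t+h/3}$. A time shift has little effect on the integral in (2). The estimator therefore does not need to know in which directions $C$ diffuses.

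### 3.3 Estimation for DC Transformations

For DC transformations, one long window suffices:

$$\widehat Q^{LW}=\frac1n\sum_t\nabla H(\widehat C_{t,h})^\top\,\widehat\Gamma_{t+h}\,\nabla G(\widehat C_{t,h}),\qquad h=\frac{\lceil n^{2/3}\rceil}{n}. \tag{4}$$

## 4 Asymptotic Properties

### 4.1 Assumptions

Fix $r\in(0,1/2)$ and a constant $\Lambda$ that is sufficiently large given $d$.

**Assumption 1.** The processes $b,\tilde b,\tilde\sigma$ are bounded by $\Lambda$. The matrix $C_t$ lies in the set $\mathcal M$ of matrices with eigenvalues in $[1/\Lambda,\Lambda]$. There is a deterministic function $\bar\delta$ with $|\delta(t,z)|\le\bar\delta(z)\le\Lambda$ and $\int\bar\delta^{\,r}d\Upsilon\le\Lambda$. The jumps of $J$ arrive with intensity at most $\Lambda$.

**Assumption 2.** The process $\tilde\sigma$ is a continuous Itô semimartingale with drift and diffusion coefficients bounded by $\Lambda$. Moreover, $E(|\sigma_u-\sigma_t|^2\mid\mathcal F_t)\le\Lambda(u-t)$ for $t\le u$.

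Let $\mathcal P$ be the class of models (1) that satisfy both assumptions. These are the assumptions of KT with uniform bounds, together with the bound on the jump intensity and the condition on $\sigma$. Restricting the class in this way only strengthens the lower bounds. The truncation exponent satisfies $9/(20-4r)<\varpi<1/2$, as in KT.

### 4.2 Lower Bounds

We call $\psi_n$ a *lower bound* for an estimand $Q$ if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\widehat Q}\ \sup_{P\in\mathcal P}P\big(|\widehat Q-Q|\ge c\psi_n\big)\ge\frac13,$$

where the infimum is over all estimators. Set $a_n=(n\log^2n)^{-1/3}$.

**Theorem 1.** *Let $d_S\ge2$.*

*(i) Let $\Pi$ be the largest IdioVol, the median IdioVol with $d_S$ odd, or the largest eigenvalue of $C$. Then $a_n^{1/2}$ is a lower bound for $Q(\Pi,C_{Z1})$, for $Q(\Pi,\Pi)$, and for the realized loading $Q(\Pi,C_{Z1})/Q(\Pi,\Pi)$.*

*(ii) Let $0<p\le q\le1/2$. There are $H\in\mathcal C^{1+p}$ and $G\in\mathcal C^{1+q}$, not depending on $n$, such that $a_n^{p+q}$ is a lower bound for $Q(H,G)$. If $q=1/2$, one can take $G=C_{Z1}$. If $p=q<1/2$, one can take $G=H$.*

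*(iii) The sequence $n^{-1/4}$ is a lower bound for $Q(C_{Z1},C_{Z1})$.*

*These bounds already hold over models without jumps, price drift or leverage.*

Part (iii) is the known benchmark; see Hoffmann (2002) and Liu (2026, Lemma 3.2). We include a short proof for our class.

### 4.3 Rates of Convergence

**Theorem 2.** *Let $0<p\le q\le1/2$. There is a constant $K$ such that, for all $H\in\mathcal C^{1+p}$, $G\in\mathcal C^{1+q}$ and $n\ge2$,*

$$\sup_{P\in\mathcal P}E\big|\widehat Q^{MW}-Q(H,G)\big|\le K\|H\|_{\mathcal C^{1+p}}\|G\|_{\mathcal C^{1+q}}\big(n^{-1/4}+\ell_n\,n^{-(p+q)/3}\big).$$

*Here $\ell_n=\log^2n$ if $q=1/2$ and $p\le1/4$, and $\ell_n=1$ otherwise.*

**Theorem 3.** *If $H$ and $G$ are DC, then $\sup_{P\in\mathcal P}E|\widehat Q^{LW}-Q(H,G)|\le Kn^{-1/6}$. The constant depends on $H$ and $G$ only through the Lipschitz constants of their convex parts.*

Theorems 1 and 3 identify the rate $n^{-1/6}$ for the quadratic variation of the three ranked factors, up to a factor $(\log n)^{1/3}$. Taking $p=q$ in Theorems 1 and 2 gives the smoothness threshold.

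**Corollary 4.** *Let $d_S\ge2$ and $1<\alpha<2$. The rate $n^{-1/4}$ is attainable uniformly over $\mathcal P$ for every $H,G\in\mathcal C^\alpha$ if and only if $\alpha\ge11/8$.*

**Remark 1.** When $G$ is an IdioVol, the threshold for $H$ drops to $5/4$. The rate $n^{-1/4}$ is attainable above $5/4$, and in general not below it. The logarithmic gap leaves smoothness exactly $5/4$ undecided.

### 4.4 Asymptotic Distribution

Write $V_{HG}=\nabla H(C_t)^\top V(C_t)\nabla G(C_t)$ and $\Gamma_{HG}=\nabla H(C_t)^\top\Gamma_t\nabla G(C_t)$. The asymptotic variance in Theorem 1 of KT is

$$\begin{aligned}\Sigma(H,G)=\int_0^1\Big[&\frac6{\theta^3}(V_{HH}V_{GG}+V_{HG}^2)+\frac{151\theta}{140}(\Gamma_{HH}\Gamma_{GG}+\Gamma_{HG}^2)\\&+\frac3{2\theta}(V_{HH}\Gamma_{GG}+V_{GG}\Gamma_{HH}+2V_{HG}\Gamma_{HG})\Big]dt.\end{aligned}$$

**Theorem 5.** *Let $H\in\mathcal C^{1+p}$ and $G\in\mathcal C^{1+q}$, with $p\le q\le1/2$ and $p+q>3/4$. Under each $P\in\mathcal P$, the sequence $n^{1/4}(\widehat Q^{MW}-Q(H,G))$ converges stably in law to a centered mixed normal variable with conditional variance $\Sigma(H,G)$.*

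The next result shows that the AN and LIN estimators of KT do not cover this range. For $d=1$ and apart from truncation, both equal $3/(2k_n)$ times a sum over $t$. With $c=\widehat C_{t,\tau}$ and $c'=\widehat C_{t+\tau,\tau}$, the summands are

$$\begin{aligned}\text{AN:}&\quad (H(c')-H(c))(G(c')-G(c))-4H'(c)G'(c)c^2/k_n,\\ \text{LIN:}&\quad H'(c)G'(c)\big((c'-c)^2-4c^2/k_n\big).\end{aligned}$$

**Proposition 6.** *Let $Y$ be a standard one-dimensional Brownian motion, so that $Q(H,G)=0$. Use the tuning parameters of KT's Theorem 1.*

*(i) If $H(c)=G(c)=|c-1|^{1+p}$ near $c=1$ and $0\le p<1$, then $n^{p/2}\widehat Q^{AN}$ converges in probability to a negative constant.*

*(ii) If $H(c)=(c-1)_+^{1+p}$ and $G(c)=c$ near $c=1$ and $0<p<1$, then $n^{p/4}\widehat Q^{LIN}$ converges in probability to a positive constant.*

The case $p=0$ shows that AN can be inconsistent for a DC transformation.

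## 5 Conclusion

Over a bounded class of Itô semimartingale models with at least two stocks, Hölder smoothness $11/8$ is necessary and sufficient for estimating all covariations $[H(C),G(C)]^c$ at the rate $n^{-1/4}$. The maximum, the median of an odd number of IdioVols, and the largest eigenvalue lie beyond this boundary. Their quadratic variations remain estimable, at the slower rate $n^{-1/6}$.

The lower bounds are worst-case statements, and they use IdioVols whose shocks are perfectly or almost perfectly correlated. We have not studied the subclass in which $\Gamma_t$ is uniformly nonsingular. We have also not determined the exact logarithmic factors in the slower rates.

# Appendix

Section A fixes notation, and Section B states six lemmas. Sections C and D derive the results of the paper from them. Section E proves the lemmas.

## A Notation for Proofs

The constant $K$ may change from line to line. Unless stated otherwise, it does not depend on $n$, $j$, $t$ or $P\in\mathcal P$. We write $E_t=E(\cdot\mid\mathcal F_t)$ and $\underline u=\lfloor nu\rfloor/n$.

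**Models for the lower bounds.** Let $W'$ be the first $d$ coordinates of $W$, and let $B$ be the next one. For $\eta\in(0,1]$, let $U$ be the stationary solution of

$$dU_t=-\tanh(U_t/\eta)\,dt+\sqrt\eta\,dB_t .$$

Its invariant density is proportional to $\operatorname{sech}^2(u/\eta)$, so $E|U_t|\le\eta$. For $\eta=0$, set $U=0$. Let $g$ be an $\mathcal F_0$-measurable random 1-Lipschitz function, independent of $(U_0,W)$, with $|g|\le1/4$. Define

$$\begin{gathered}x_t=3+\tanh B_t,\qquad y_t=g_t+\tanh U_t,\\ C_t=\operatorname{diag}(x_t,\ x_t+y_t,\ c_3,\dots,c_d),\qquad dY_t=C_t^{1/2}dW'_t,\end{gathered}\tag{A.1}$$

with $Y_0=0$ and constants $c_i\in\{1/2,6\}$. By Itô's formula, these models lie in $\mathcal P$ for all $g$ and $\eta$. The first two IdioVols are $x$ and $x+y$, and both lie strictly between $1/2$ and $6$.

**Local estimators.** Let $Y'=\int b\,dt+\int\sigma\,dW$. Let $\widehat C'_{t,h}$ be the analog of $\widehat C_{t,h}$ computed from $Y'$ without truncation. Define the $m\times d^W$ matrix $\nu_u$ by

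$$\nu_uz=(Y'_u-Y'_{\underline u})(\sigma_uz)^\top+(\sigma_uz)(Y'_u-Y'_{\underline u})^\top,\qquad z\in\mathbb R^{d^W}.$$

Set

$$\widetilde C_{t,h}=\frac1h\int_t^{t+h}C_u\,du+\frac1h\int_t^{t+h}\nu_u\,dW_u .$$

With the tent function $w_t(u)=(1-|u-t-\tau|/\tau)_+$, define

$$\lambda^\circ_t=\widehat C'_{t+\tau,\tau}-\widehat C'_{t,\tau}-\int w_t\,dJ,\qquad \Gamma^\circ_t=\frac3{2\tau}\Big(\lambda_t^\circ\lambda_t^{\circ\top}-\frac2{k_n}V(\widehat C'_{t,\tau})\Big).$$

**Frequency bands.** For Hölder transformations, bilinearity lets us assume that both norms are at most one. Given $j$, write $\xi=2^j$ and

$$\phi_t(c)=f_j(c):\Gamma_t,\qquad Q_j=\int_0^1\phi_t(C_t)\,dt,\qquad e_j(h)=(1+j)\xi^{-p}\sqrt h+\xi^{1-p-q}h .$$

Let $P^t_s$ denote convolution with the normal law $N(0,s\Gamma_t)$. For $\xi\le n^{1/3}$ and $h=h_j$, we have $\sqrt{\xi/n}\le h\le2\sqrt{\xi/n}$. Hence

$$h\ge n^{-1/2},\qquad \frac{\xi}{\sqrt n}\le\sqrt h,\qquad \frac{\xi^2}{nh}\le\xi h\le2. \tag{A.2}$$

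## B Auxiliary Lemmas

The first lemma gives two panels that cannot be told apart, although $g$ is close to $a$ in one and close to $-a$ in the other.

**Lemma B1.** *Let $\kappa,\varepsilon\in(0,1)$. There is $c_0>0$ with the following property. For large $n$ and any $a\in[c_0a_n/2,\,c_0a_n]$, there are choices $g^+$ and $g^-$ in (A.1) such that*

$$E\int_0^1|g^\pm_t\mp a|^\kappa dt\le\varepsilon a^\kappa,$$

*and, for every $\eta$, the two laws of $(B,U,(Y_{i/n})_{i\le n})$ are within $1/10$ in total variation.*

**Lemma B2.** *Let $\mathsf X$ be a random element that includes the data, and whose laws under $P^+$ and $P^-$ are within $1/10$ in total variation. Let $T^\pm$ be functions of $\mathsf X$ such that*

$$P^-(|T^+-T^-|\ge4\psi)\ge\tfrac9{10},\qquad P^\pm(|Q-T^\pm|>\psi)\le\tfrac1{20}.$$

*Then every estimator satisfies $\max_\pm P^\pm(|\widehat Q-Q|\ge\psi)\ge1/3$.*

The next two lemmas collect routine bounds.

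**Lemma B3.** *For all windows $h$ and all $s\ge2$,*

$$\|\widehat C_{t,h}-\widetilde C_{t,h}\|_{L^{3/2}}\le Kn^{-1/2},\qquad E|\widehat\Gamma_t-\Gamma^\circ_t|\le Kn^{-3/8}, \tag{B.1}$$

$$|E_t\Gamma_t^\circ-\Gamma_t|\le Kn^{-1/4},\qquad E_t|\Gamma^\circ_t|^s\le K_s, \tag{B.2}$$

$$\begin{gathered}E_{\underline u}|\nu_u|^s\le K_sn^{-s/2},\qquad |E_{\underline u}\nu_u|\le K/n,\\ |E_{\underline u}\nu_u\nu_u^\top-2(u-\underline u)V(C_{\underline u})|\le Kn^{-3/2}.\end{gathered}\tag{B.3}$$

**Lemma B4.** *(i) Let $X_t$ be $\mathcal F_{t+h}$-measurable with $\|X_t\|_{L^2}\le M$, where $h\ge1/n$. Then $E|n^{-1}\sum_t(X_t-E_tX_t)|\le KM\sqrt h$. The same bound holds for integrals over $t$, for any $h>0$.*

*(ii) Let $X_t$ be an $\mathcal F_t$-measurable matrix with $\|X_t\|_{L^2}\le M$. Then $E|n^{-1}\sum_tX_t:(\Gamma^\circ_t-\Gamma_t)|\le KMn^{-1/4}$.*

The last two lemmas justify the long windows.

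**Lemma B5.** *We have $\|\nabla^lf_j\|_\infty\le K_l\,\xi^{l-p}$ for all $l\ge0$. Moreover:*

*(i) If $0<h\le2/\xi$, then $|E_t\phi_t(C_{t+h})-P^t_h\phi_t(C_t)|\le Ke_j(h)$.*

*(ii) If $\xi\le n^{1/3}$, $h=h_j$ and $t$ is a grid point, then $|E_t\phi_t(\widetilde C_{t,h})-P^t_{h/3}\phi_t(C_t)|\le Ke_j(h)$.*

**Lemma B6.** *Let $H$ be convex and 1-Lipschitz, and let $h$ be a multiple of $1/n$. For grid points $t\le1-2h$, let $X_t=C_t+\sqrt h\,\tilde\sigma_tN_t+R_t$. Suppose that $E|R_t|\le Kh$ and that, given $\mathcal F_t$, $N_t$ has law $N(0,cI)$ for a constant $c\in[0,1]$. Then*

$$\frac1n\sum_{t\le1-2h}E\big|\tilde\sigma_t^\top\big(\nabla H(X_t)-\nabla H(C_t)\big)\big|\le K\sqrt h .$$

## C Proof of Theorem 1

**Step 1: powers of the difference between two IdioVols.** Let $p\in[0,1/2]$, and interpret $z_+^0$ as $1\{z>0\}$. Apply Lemma B1 with $\kappa=1/2$, $a=c_0a_n$ and $\eta=\varepsilon^2a$. Call the two models $P^\pm$. Then

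$$E^\pm\int_0^1|y_t\mp a|^{1/2}dt\le\varepsilon\sqrt a+\sqrt\eta=2\varepsilon\sqrt a .$$

By the Itô–Tanaka formula,

$$R_p:=[y_+^{1+p},x]_1=(1+p)\sqrt\eta\int_0^1(y_t)_+^p\operatorname{sech}^2(U_t)\operatorname{sech}^2(B_t)\,dt .$$

Define $T^\pm$ by replacing $y_t$ with $\pm a$ in this integral. These are functions of $(B,U)$, and $T^-=0$. For all real $z$, we have $|z_+^p-1|\le|z-1|^{1/2}$ and $z_+^p\le|z+1|^{1/2}$. Taking $z=y_t/a$ gives

$$E^\pm|R_p-T^\pm|\le3\varepsilon a^p\sqrt\eta .$$

Since $\eta\to0$, the ratio $T^+/(a^p\sqrt\eta)$ converges in probability to $(1+p)\int_0^1\operatorname{sech}^2(B_t)dt>0$. Hence there is $c_1>0$, not depending on $\varepsilon$, such that $T^+\ge4c_1a^p\sqrt\eta$ with probability at least $9/10$ for large $n$. Choose $\varepsilon\le c_1/60$. By Markov's inequality, Lemma B2 applies with $\psi=c_1a^p\sqrt\eta\asymp a_n^{p+1/2}$.

This proves (ii) for $q=1/2$, with $H=(C_{Z2}-C_{Z1})_+^{1+p}$ and $G=C_{Z1}$.

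**Step 2: ranked factors.** For the maximum and the largest eigenvalue, set all $c_i=1/2$. For the median of $2l+1$ IdioVols, give $l$ of the other stocks variance $6$ and the remaining $l-1$ variance $1/2$. In each case $\Pi(C_t)=x_t+(y_t)_+$.

Put $X=[x,x]_1\in(0,1]$. It is a function of $B$, and its law does not depend on $n$ or $\varepsilon$. Since $[y_+,y_+]_1\le\eta$ and $|R_0|\le\sqrt\eta$,

$$Q(\Pi,C_{Z1})=X+R_0,\qquad Q(\Pi,\Pi)=X+2R_0+O(\eta),\qquad \frac{Q(\Pi,C_{Z1})}{Q(\Pi,\Pi)}=1-\frac{R_0}X+O_P(\eta).$$

In each expression, replace $R_0$ by $T^\pm$ and drop the remainder. The two resulting functions of $(B,U)$ differ by at least $T^+$. The replacement error is at most $2|R_0-T^\pm|/X+O_P(\eta)$. For small enough $\varepsilon$ and large $n$, Lemma B2 therefore applies with $\psi=c_1\sqrt\eta$. This proves (i).

**Step 3: two rough transformations.** Let $q<1/2$, $\kappa=p+q$ and $\eta=0$. Take a smooth function $\chi$ supported in $(1,2)$ with $\chi(3/2)=1$, and define

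$$F_p(x,y)=\sum_{j\ge0}2^{-j(1+p)}\chi(2^jy)\sin(2^jx).$$

The derivatives of order $l$ of the $j$th term are $O(2^{j(l-1-p)})$, so $F_p\in\mathcal C^{1+p}$. Let $H=F_p(C_{11},C_{22}-C_{11})$ and $G=F_q(C_{11},C_{22}-C_{11})$.

Now $y=g$ has finite variation, and the terms of $F_p$ have disjoint supports. Therefore

$$Q(H,G)=\int_0^1\Psi(x_t,g_t)\,d[x,x]_t,\qquad \Psi(x,y)=\sum_{j\ge0}2^{-j\kappa}\chi^2(2^jy)\cos^2(2^jx).$$

The $j$th term of $\Psi$ is $O(2^{-j\kappa})$ and has gradient $O(2^{j(1-\kappa)})$. As $\kappa<1$, the function $\Psi$ is $\kappa$-Hölder.

Apply Lemma B1 with $a$ of the form $\frac32\,2^{-j}$. Set $T^\pm=\int_0^1\Psi(x_t,\pm a)\,d[x,x]_t$. Then $E^\pm|Q(H,G)-T^\pm|\le K\varepsilon a^\kappa$ and $T^-=0$. Itô's formula for $4^{-j}\cos(2^{j+1}x_t)$ shows that $\int_0^1\cos(2^{j+1}x_t)\,d[x,x]_t=O_P(2^{-j})$. Hence

$$T^+=2^{-j\kappa}\int_0^1\cos^2(2^jx_t)\,d[x,x]_t=2^{-j\kappa}\big(X/2+o_P(1)\big).$$

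As in Step 1, we first choose $c_1$ and then $\varepsilon$. Lemma B2 applies with $\psi=c_1a^\kappa$, which completes (ii).

**Step 4: the benchmark.** Take $y=0$ and $x_t=3+\tanh(\vartheta B_t)$. Let $\vartheta=\vartheta_-=1$ under $P^-$, and $\vartheta=\vartheta_+=1+cn^{-1/4}$ under $P^+$. Write $B=B^{l}+B^{b}$, where $B^l$ is the linear interpolation of $B$ over $N=\lceil\sqrt n\rceil$ equal intervals. The two parts are independent, and $E|B^b_t|^2\le1/N$.

Let $\mathsf X$ consist of $Z=\vartheta B^l$, $B^b$ and the data. Given $(Z,B^b)$, the returns are independent normal variables. By the chain rule, the Kullback–Leibler divergence between the two laws of $\mathsf X$ is at most

$$KN(\vartheta_+-1)^2+Kn(\vartheta_+-1)^2E\int_0^1|B^b_t|^2dt\le Kc^2 .$$

For small $c$, Pinsker's inequality bounds the total variation by $1/10$. Under $P^\pm$, we have $[x,x]_1=T^\pm+O_P(n^{-1/2})$, where $T^\pm=\vartheta_\pm^2\int_0^1\operatorname{sech}^4(Z_t+B^b_t)dt$. Under $P^-$, this integral is positive and its law does not depend on $n$. Lemma B2 gives (iii). ∎

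## D Proofs of Theorems 2, 3 and 5 and Proposition 6

### D.1 Proof of Theorem 2

We have $Q(H,G)=\sum_jQ_j$. First let $\xi\le n^{1/3}$ and $h=h_j$. We transform $\widehat Q_j$ into $Q_j$ by six successive replacements. The table gives the $L^1$ error of each, up to a constant. All rows use the bounds on $f_j$ in Lemma B5.

| Replacement | Error | Reason |
|---|---|---|
| $\widehat\Gamma_{t+h}$ by $\Gamma^\circ_{t+h}$ | $\xi^{-p}n^{-3/8}$ | (B.1) |
| $\widehat C_{t,h}$ by $\widetilde C_{t,h}$ | $\xi^{1-p}n^{-1/2}$ | (B.1), (B.2), Hölder's inequality |
| $\Gamma^\circ_{t+h}$ by $\Gamma_{t+h}$ | $\xi^{-p}n^{-1/4}$ | Lemma B4(ii) |
| $\Gamma_{t+h}$ by $\Gamma_t$ | $\xi^{-p}\sqrt h$ | Assumption 2 |
| $\phi_t(\widetilde C_{t,h})$ by $\phi_t(C_{t+h/3})$ | $e_j(h)$ | Lemmas B5 and B4(i) |
| $\Gamma_t$ by $\Gamma_{t+h/3}$, and the sum by $Q_j$ | $\xi^{-p}\sqrt h+\xi^{1-p}n^{-1/2}$ | Assumptions 1 and 2 |

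In the fifth row, both conditional means are within $Ke_j(h)$ of $P^t_{h/3}\phi_t(C_t)$. The last row includes end intervals of total length $O(h)$. By (A.2), each error is at most $Ke_j(h)$. Thus

$$E|\widehat Q_j-Q_j|\le K(1+j)2^{j(1/4-p)}n^{-1/4}+K2^{j(3/2-p-q)}n^{-1/2}. \tag{D.1}$$

Now let $\xi>n^{1/3}$ and $h=1/\xi$. Up to an $L^1$ error $K\xi^{-p}\sqrt h$, the variable $Q_j$ equals $\int_0^{1-h}\phi_t(C_{t+h})dt$. By Lemmas B4(i) and B5(i), we may replace the integrand by $P^t_h\phi_t(C_t)$ at cost $Ke_j(h)$. Inequality (E.1) below gives $\|P_h^t\phi_t\|_\infty\le K(\xi^{-p-1/2}+\xi^{-p-q})$. Hence

$$E|Q_j|\le K(1+j)2^{-j(p+1/2)}+K2^{-j(p+q)}. \tag{D.2}$$

Sum (D.1) and (D.2) over their respective ranges of $j$. The second terms sum to at most $Kn^{-(p+q)/3}$. The first terms sum to at most $Kn^{-1/4}$ if $p>1/4$, and to at most $Kn^{-(p+1/2)/3}\log^2n$ if $p\le1/4$. When $q<1/2$, the latter is $O(n^{-(p+q)/3})$. ∎

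### D.2 Proof of Theorem 3

By bilinearity, we may take $H$ and $G$ convex and 1-Lipschitz. By (B.1), Lemma B4(ii) and Assumption 2, replacing $\widehat\Gamma_{t+h}$ by $\Gamma_t$ in (4) costs $K\sqrt h$. Restricting the sum to $t\le1-2h$ costs $Kh$. The summand is then the inner product of the bounded vectors $\tilde\sigma_t^\top\nabla H(\widehat C_{t,h})$ and $\tilde\sigma_t^\top\nabla G(\widehat C_{t,h})$.

By (B.1), (B.3) and the assumptions,

$$E\Big|\widehat C_{t,h}-C_t-\tilde\sigma_t\int_t^{t+h}\Big(1-\frac{u-t}h\Big)dW_u\Big|\le K\big(h+(nh)^{-1/2}\big)\le Kh .$$

Thus Lemma B6 applies to $X_t=\widehat C_{t,h}$ with $c=1/3$. For each $u\in[0,1/n]$, it also applies to $X_t=C_{t+u}$ with $c=u/h$.

We may therefore replace $\widehat C_{t,h}$ first by $C_t$ and then by $C_{t+u}$. We then replace $\Gamma_t$ by $\Gamma_{t+u}$. The total cost is $K\sqrt h$. Averaging over $u$ gives the integral (2), apart from an interval of length at most $2h$. Finally, $\sqrt h\le Kn^{-1/6}$. ∎

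### D.3 Proof of Theorem 5

Theorem 1 of KT, together with Theorems B1–B4 of their appendix, gives the following. For smooth $\bar H$ and $\bar G$,

$$n^{1/4}\Big(\frac1n\sum\nolimits_t^{*}\nabla\bar H(C_t)^\top\Gamma^\circ_t\,\nabla\bar G(C_t)-Q(\bar H,\bar G)\Big)\longrightarrow MN\big(0,\Sigma(\bar H,\bar G)\big) \tag{D.3}$$

stably in law. The starred sum omits grid points within $O(\tau)$ of a volatility jump or of an endpoint. There are $O_P(\sqrt n)$ such points, and $\max_t|\Gamma_t^\circ|=O_P(n^{1/8})$ by (B.2). Hence (D.3) also holds for the full sum.

Fix $j$, let constants depend on $j$, and put $h=h_j$. Define $X_t=f_j(\widetilde C_{t,h})-f_j(C_{t+h})$. Taylor expansion at $C_t$ gives $\|X_t\|_{L^2}\le Kn^{-1/4}$ and $|E_tX_t|\le Kn^{-1/2}$. Write

$$X_t:\Gamma^\circ_{t+h}=X_t:(\Gamma^\circ_{t+h}-\Gamma_{t+h})+X_t:(\Gamma_{t+h}-\Gamma_t)+X_t:\Gamma_t .$$

The averages over $t$ of the three terms are $O_P(n^{-1/2})$, by Lemma B4(ii), the Cauchy–Schwarz inequality and Lemma B4(i), respectively. With the first two rows of the table, this yields

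$$\widehat Q_j=\frac1n\sum_tf_j(C_t):\Gamma_t^\circ+o_P(n^{-1/4}).$$

For fixed $L$, we have $\sum_{j\le L}f_j=\nabla S_LH(\nabla S_LG)^\top$. By (D.3), $n^{1/4}\sum_{j\le L}(\widehat Q_j-Q_j)$ converges stably to $MN(0,\Sigma(S_LH,S_LG))$.

The conditions $p+q>3/4$ and $q\le1/2$ imply $p>1/4$. By (D.1) and (D.2), the rest of the normalized error has $L^1$ norm at most

$$K\sum_{j>L}(1+j)2^{j(1/4-p)}+o(1),$$

with $K$ independent of $L$. The series tends to zero as $L\to\infty$. Also $\Sigma(S_LH,S_LG)\to\Sigma(H,G)$, since the gradients converge uniformly. Letting $n\to\infty$ and then $L\to\infty$ proves the theorem. ∎

### D.4 Proof of Proposition 6

With probability tending to one, no truncation is active and all local estimates are near one. Write $\widehat C_{t,\tau}=1+\sqrt{2/k_n}\,Z_t$. The variables $Z_t$ and $Z_{t+\tau}$ are independent and asymptotically standard normal, with bounded moments of all orders. The AN and LIN summands are, respectively,

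$$(2/k_n)^{1+p}\Big[\big(|Z_{t+\tau}|^{1+p}-|Z_t|^{1+p}\big)^2-2(1+p)^2|Z_t|^{2p}\widehat C_{t,\tau}^2\Big],$$

$$(2/k_n)^{1+p/2}\Big[(1+p)(Z_t)_+^p\big((Z_{t+\tau}-Z_t)^2-2\widehat C^2_{t,\tau}\big)\Big].$$

The brackets form $2k_n$-dependent sequences with bounded variances. Their averages therefore converge in probability to their limiting means. For a standard normal $Z$, these are

$$2\big(\operatorname{Var}|Z|^{1+p}-(1+p)^2E|Z|^{2p}\big)\qquad\text{and}\qquad(1+p)E[Z_+^p(Z^2-1)]=p(1+p)EZ_+^p .$$

The first is negative, because the Gaussian Poincaré inequality is strict for functions that are not affine. The second is positive. Since $(3n/2k_n)(2/k_n)\to3/\theta^2$, the result follows. ∎

## E Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma B1

*Step 1: two priors.* Let $L=\lceil\log n\rceil$. The formula of Riesz (1914) states that every trigonometric polynomial $T$ of degree at most $L$ satisfies

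$$T'(\omega)=\sum_{i=1-L}^{L}\frac{(-1)^{i+1}}{4L\sin^2(\omega_i/2)}\,T(\omega+\omega_i),\qquad\omega_i=\frac{(2i-1)\pi}{2L}.$$

The $i$th coefficient is at most $L/(2i-1)^2$ in absolute value.

Fix $c\in(0,1)$ and put $R=a/\sin(c/L)$, so that $aL/c\le R\le2aL/c$. For a polynomial $\mathsf p$ of degree at most $L$, apply the formula to $T(\omega)=\mathsf p(R\sin\omega)$ and integrate over $|\omega|\le c/L$. This gives

$$\mathsf p(a)-\mathsf p(-a)=\int\mathsf p\,d\rho,\qquad\rho=\sum_i\rho_i .$$

Each signed measure $\rho_i$ is supported in $[-R,R]$ and does not depend on $\mathsf p$. It has total variation at most $2c/(2i-1)^2$. On its support, $|z|\le R(|\omega_i|+c/L)\le6a|2i-1|/c$.

Taking $\mathsf p=1$ shows that the positive and negative parts $\rho^\pm$ have the same mass $\bar\rho$. The probability measures

$$\pi_+=\frac{\delta_a+\rho^-}{1+\bar\rho},\qquad\pi_-=\frac{\delta_{-a}+\rho^+}{1+\bar\rho},$$

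where $\delta_{\pm a}$ are point masses, therefore have equal moments up to order $L$. Since $\kappa<1$,

$$\int|z\mp a|^\kappa d\pi_\pm\le\sum_i\frac{2c}{(2i-1)^2}\Big(\frac{7a|2i-1|}c\Big)^\kappa\le K_\kappa c^{1-\kappa}a^\kappa .$$

Choose $c$, depending only on $\kappa$ and $\varepsilon$, so that this is at most $\varepsilon a^\kappa/2$.

*Step 2: two paths.* Split $[0,1]$ into blocks of $k=\lceil8nR/\varepsilon\rceil$ returns and a shorter remainder. On each block, let $\zeta$ rise linearly from zero to one over the first fraction $\varepsilon/8$, equal one in the middle, and fall linearly to zero over the last fraction $\varepsilon/8$. Set $g^\pm=z\zeta$, with an independent draw $z\sim\pi_\pm$ for each block. Set $g^\pm=0$ on the remainder.

These functions are 1-Lipschitz and bounded by $R\to0$. Moreover, $|z\zeta\mp a|^\kappa\le|z\mp a|^\kappa+a^\kappa1\{\zeta<1\}$. For large $n$, it follows that

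$$E\int_0^1|g^\pm_t\mp a|^\kappa dt\le(\varepsilon/2+\varepsilon/4+k/n)\,a^\kappa\le\varepsilon a^\kappa .$$

*Step 3: total variation.* Condition on $(B,U)$. Only the returns of the second stock depend on $g$, and they are independent of the other returns. Given $z$, its returns in a block, multiplied by $\sqrt n$, are independent $N(0,s_i+z\zeta_i)$ variables with $s_i\ge1$ and $0\le\zeta_i\le1$. Let $\mathcal L_z$ be their likelihood ratio against $z=0$. A Gaussian integral gives

$$E_{z=0}\,\mathcal L_z\mathcal L_{z'}=\prod_{i=1}^k\big(1-zz'\zeta_i^2/s_i^2\big)^{-1/2}=\sum_{l\ge0}\beta_l(zz')^l,\qquad\beta_l\ge0 .$$

The moments of $\pi_\pm$ agree up to order $L$. For large $n$, therefore,

$$\begin{aligned}E_{z=0}\Big(\int\mathcal L_z\,d(\pi_+-\pi_-)\Big)^2&\le4\sum_{l>L}\beta_lR^{2l}\le4e^{-3L}(1-e^3R^2)^{-k/2}\\&\le4\exp(-3L+e^3R^2k).\end{aligned}$$

We have $R^2k\le16nR^3/\varepsilon\le K_{\kappa,\varepsilon}\,c_0^3L$. Choose $c_0$ so that $e^3R^2k\le L$. The total variation distance on one block is then at most $e^{-L}\le1/n$. The blocks are conditionally independent, and there are at most $n/k$ of them. The total distance is thus at most $1/k\to0$, uniformly in $(B,U)$. ∎

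### E.2 Proof of Lemma B2

Let $A^\pm=\{|\widehat Q-T^\pm|<2\psi\}$. On $A^+\cap A^-$, we have $|T^+-T^-|<4\psi$. Hence

$$\sum_\pm P^\pm(|\widehat Q-Q|<\psi)\le P^+(A^+)+P^-(A^-)+\tfrac1{10}\le P^-(A^+)+P^-(A^-)+\tfrac2{10}\le\tfrac{13}{10}.$$

One of the two probabilities on the left is therefore below $2/3$. ∎

### E.3 Proof of Lemma B3

These estimates are of a standard type; compare Jacod and Rosenbaum (2015).

*Proof of (B.3).* Let $I=Y'_u-Y'_{\underline u}$. Then

$$E_{\underline u}|I|^s\le K_sn^{-s/2},\qquad|E_{\underline u}I|\le K/n,\qquad|E_{\underline u}II^\top-(u-\underline u)C_{\underline u}|\le Kn^{-3/2}.$$

The first bound in (B.3) follows at once. The matrix $\nu_u$ is bilinear in $(I,\sigma_u)$. The matrix $\nu_u\nu_u^\top$ is bilinear in $(II^\top,C_u)$, and this bilinear map takes the value $2V(c)$ at $(c,c)$. Replace $\sigma_u$ and $C_u$ by their values at $\underline u$. Both increments have conditional $L^2$ norm at most $Kn^{-1/2}$, so the Cauchy–Schwarz inequality gives the other two bounds.

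*Proof of (B.2).* By Itô's formula, $\widehat C'_{t,h}-\widetilde C_{t,h}$ is the time average of $Ib_u^\top+b_uI^\top$. It is $O(n^{-1/2})$ in every conditional $L^s$ norm. Up to an error of the same order,

$$\lambda_t^\circ=\int_t^{t+2\tau}\Big(w_t(u)\tilde\sigma_u+\operatorname{sign}(u-t-\tau)\frac{\nu_u}\tau\Big)dW_u .$$

The Burkholder–Davis–Gundy inequality gives $E_t|\lambda^\circ_t|^s\le K_sn^{-s/4}$. Since $\widehat C'_{t,\tau}$ has bounded conditional moments, so does $\Gamma^\circ_t$.

By (B.3) and Assumption 2, $|E_t\nu_u\tilde\sigma_u^\top|\le K/n$. Itô's isometry and (B.3) then give

$$E_t\lambda^\circ_t\lambda_t^{\circ\top}=\frac{2\tau}3\Gamma_t+\frac2{k_n}V(C_t)+O(n^{-3/4}).$$

Finally, $E_tV(\widehat C'_{t,\tau})=V(C_t)+O(n^{-1/4})$. This proves (B.2).

*Proof of (B.1).* Put $u_n=n^{-\varpi}$ and write $\Delta_i^nY=z+z'$, with $z=\Delta_i^nY'$. The event $|z|>u_n/2$ has probability smaller than any power of $1/n$. On its complement, the truncated product of returns differs from $zz^\top$ by at most $Ku_n(|z'|\wedge u_n)$. Subadditivity of $|\cdot|^r$ gives $E(|z'|\wedge u_n)^s\le\Lambda u_n^{s-r}/n$. By Jensen's inequality and the choice of $\varpi$,

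$$E|\widehat C_{t,h}-\widehat C'_{t,h}|^s\le Kn^{s-1}u_n^{2s-r}\le Kn^{-3/4},\qquad1\le s\le2 .$$

The case $s=3/2$ gives the first part of (B.1).

For the second part, we pass from $\widehat\Gamma_t$ to $\Gamma^\circ_t$ in four steps.

1. Replacing $\widehat C$ by $\widehat C'$ inside $V$ costs $Kn^{-3/8}$, by the case $s=2$.
2. The same replacement inside the projection costs $Kn^{1/2}n^{-1/5}n^{-3/4}$, by the case $s=1$.
3. Subtracting $\int w_t\,dJ$ inside the projection matters with probability at most $K\tau$. It costs $Kn^{-2/5}$.
4. Removing the projection costs less than any power of $1/n$, by the moment bounds on $\lambda^\circ_t$. ∎

### E.4 Proof of Lemma B4

The variables $X_t-E_tX_t$ are orthogonal when their time indices differ by at least $h$. This gives (i). For (ii), apply (i) with $h=2\tau$ to $X_t:(\Gamma^\circ_t-\Gamma_t)$, and use (B.2) for its conditional mean and variance. ∎

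### E.5 Proof of Lemma B5

Shift time so that $t=0$, and condition on $\mathcal F_0$. Write $\phi=\phi_0$ and $P_s=P_s^0$. Let $v_i$ be the columns of $\tilde\sigma_0$.

*Step 1: derivative bounds.* Let $H_j=S_jH-S_{j-1}H$ and $G_j=S_jG-S_{j-1}G$. The standard Littlewood–Paley estimates give $\|\nabla^lH_j\|_\infty\le K_l\xi^{l-1-p}$ for all $l\ge0$. Summing over bands, $\|\nabla S_jH\|_\infty\le K$, and $\|\nabla^lS_jH\|_\infty\le K_l\xi^{l-1-p}$ for $l\ge2$. The same bounds hold for $G$ with $q$ in place of $p$. Since

$$f_j=\nabla H_j(\nabla S_jG)^\top+\nabla S_{j-1}H(\nabla G_j)^\top,$$

the stated bounds on $f_j$ follow. The product rule also gives $\phi=\sum_i(\partial_{v_i}A_i-B_i)$, where

$$A_i=H_j\,\partial_{v_i}S_jG+G_j\,\partial_{v_i}S_{j-1}H,\qquad B_i=H_j\,\partial^2_{v_i}S_jG+G_j\,\partial_{v_i}^2S_{j-1}H .$$

These satisfy $\|\nabla^lA_i\|_\infty\le K_l\xi^{l-1-p}$ and $\|\nabla^lB_i\|_\infty\le K_l\xi^{l-p-q}$.

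Gaussian integration by parts gives $\|\partial_{v_i}P_sf\|_\infty\le s^{-1/2}\|f\|_\infty$, whether or not $\Gamma_0$ is singular. Set

$$\varrho(s)=\min(\xi,s^{-1/2}),\qquad M(s)=\xi^{-1-p}\varrho(s)+\xi^{-p-q}\le2\xi^{-p}.$$

Using $P_s=P_{s/2}P_{s/2}$, we obtain

$$\|\nabla^lP_s\phi\|_\infty\le K_l\,\xi^lM(s),\qquad\|\partial_{v_i}\nabla^lP_s\phi\|_\infty\le K_l\,\xi^l\varrho(s)M(s). \tag{E.1}$$

*Step 2: interpolation.* In case (i), let $w(u)=1$ and $\iota=0$. In case (ii), let $w(u)=1-u/h$ and $\iota=1$. Define

$$Z_u=C_0+\int_0^uw\,dC+\frac\iota h\int_0^u\nu\,dW,\qquad s(u)=\int_u^hw(z)^2dz .$$

In case (i), $Z_h=C_h$ and $s(0)=h$. In case (ii), $Z_h=\widetilde C_{0,h}$ and $s(0)=h/3$.

Let $\Phi(u,\cdot)$ be the convolution of $\phi$ with the centered normal law whose covariance is

$$s(u)\Gamma_0+\frac{\iota}{h^2}V(C_0)\int_u^h2(z-\underline z)\,dz .$$

Then $\Phi(h,\cdot)=\phi$, and $\Phi(u,\cdot)$ satisfies the bounds (E.1) with $s=s(u)$.

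Below, $\varrho$ and $M$ are evaluated at $s(u)$, and $e=e_j(h)$. In case (i), $s(u)=h-u$. In case (ii), $s(u)=hw(u)^3/3$. In both cases,

$$\int_0^hw\varrho\,du\le K\sqrt h,\qquad\int_0^hw^2\varrho^2du\le\int_0^h\min(\xi^2,1/s)\,ds\le K(1+j).$$

Consequently,

$$\xi\int_0^hwM\,du\le Ke,\qquad\xi\sqrt h\int_0^hw^2\varrho M\,du\le Ke. \tag{E.2}$$

Apply Itô's formula to $\Phi(u,Z_u)$ and take expectations. The jumps of $C$ contribute at most $Kh\|\phi\|_\infty\le Ke$. The rest of $E\phi(Z_h)-\Phi(0,C_0)$ is $\int_0^hE(T_1+T_2+T_3+T_4)\,du$, where

$$\begin{aligned}T_1&=w\,\tilde b_u^\top\nabla\Phi,&T_2&=\tfrac12w^2(\Gamma_u-\Gamma_0):\nabla^2\Phi,\\T_3&=\frac{\iota w}h\,\tilde\sigma_u\nu_u^\top:\nabla^2\Phi,&T_4&=\frac\iota{2h^2}\big(\nu_u\nu_u^\top-2(u-\underline u)V(C_0)\big):\nabla^2\Phi .\end{aligned}$$

All derivatives are evaluated at $(u,Z_u)$.

*Step 3: the first two terms.* We have $|T_1|\le Kw\xi M$, which integrates to at most $Ke$ by (E.2).

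Put $D_u=\tilde\sigma_u-\tilde\sigma_0$. Then $E|D_u|^2\le Kh$ and

$$\Gamma_u-\Gamma_0=D_u\tilde\sigma_0^\top+\tilde\sigma_0D_u^\top+D_uD_u^\top .$$

In the first two products, one derivative of $\Phi$ is taken along some $v_i$. Hence (E.1) gives

$$E|T_2|\le Kw^2\big(\sqrt h\,\xi\varrho M+h\xi^2M\big).$$

By (E.2) and $h\xi\le2$, this integrates to at most $Ke$. Part (i) follows.

*Step 4: measurement error.* In case (ii), $\|Z_u-Z_{\underline u}\|_{L^2}\le Kn^{-1/2}$.

In $T_3$, replace $(\tilde\sigma_u,Z_u)$ by $(\tilde\sigma_{\underline u},Z_{\underline u})$. By the Cauchy–Schwarz inequality, the error is at most $Kw\xi^3M/(nh)$. Then condition on $\mathcal F_{\underline u}$ and use $|E_{\underline u}\nu_u|\le K/n$. With (E.2) and (A.2), this gives

$$\int_0^h|ET_3|\,du\le K\frac{\xi^3}{nh}\int_0^hwM\,du\le Ke .$$

In $T_4$, replacing $Z_u$ by $Z_{\underline u}$ costs at most $Kh^{-2}n^{-3/2}\xi^{3-p}$. The remaining expectation is at most $Kh^{-2}n^{-1}\sqrt h\,\xi^{2-p}$, by (B.3) and $E|C_{\underline u}-C_0|\le K\sqrt h$. Thus, by (A.2),

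$$\int_0^h|ET_4|\,du\le K\frac{\xi^2}{nh}\,\xi^{-p}\Big(\frac\xi{\sqrt n}+\sqrt h\Big)\le Ke .$$

Finally, $\Phi(0,\cdot)$ is the convolution of $P_{h/3}\phi$ with $N(0,V(C_0)/(nh))$. A second-order Taylor expansion gives

$$|\Phi(0,C_0)-P_{h/3}\phi(C_0)|\le K\frac{\xi^2}{nh}M(h/3)\le K\xi h\,M(h/3)\le Ke .$$

This proves (ii). ∎

### E.6 Proof of Lemma B6

Define $D(z)=H(C_t+z)-H(C_t)-\nabla H(C_t)^\top z$. This function is nonnegative, convex and 2-Lipschitz. The vector $\nabla H(X_t)-\nabla H(C_t)$ is a subgradient of $D$ at $X_t-C_t$.

Let $\mathbf e$ be a coordinate vector of $\mathbb R^{d^W}$, and put $v=\tilde\sigma_t\mathbf e$. The subgradient inequality and $D\ge0$ give

$$\begin{aligned}\sqrt h\,\big|v^\top\big(\nabla H(X_t)-\nabla H(C_t)\big)\big|&\le\sum_\pm D\big(X_t-C_t\pm\sqrt h\,v\big)\\&\le\sum_\pm D\big(\sqrt h\,\tilde\sigma_t(N_t\pm\mathbf e)\big)+4|R_t| .\end{aligned}$$

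By Jensen's inequality, raising $c$ to one can only increase the conditional mean of the last sum. The density of $N(\pm\mathbf e,I)$ is bounded by a constant times the density of $N(0,2I)$. That conditional mean is therefore at most

$$\begin{aligned}KE_tD\big(\tilde\sigma_t(W_{t+2h}-W_t)\big)&\le KE_tD(C_{t+2h}-C_t)+Kh\\&\le KE_t\big[H(C_{t+2h})-H(C_t)\big]+Kh .\end{aligned}$$

Here we used $E_t|C_{t+2h}-C_t-\tilde\sigma_t(W_{t+2h}-W_t)|\le Kh$ and $|E_t(C_{t+2h}-C_t)|\le Kh$.

The sum over $t$ of $H(C_{t+2h})-H(C_t)$ telescopes to at most $2nh$ differences, each bounded by the diameter of $\mathcal M$. After division by $n$, it is at most $Kh$. Dividing by $\sqrt h$ completes the proof. ∎
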